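# Hawkes Processes, Cox Processes, and Exact Score-Driven Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjugate Bayesian update is a score-driven update, but this says nothing about the step from one date to the next. We ask when the whole recursion is the Bayes filter of a state that evolves without feedback from the data. In discrete time, we construct such a state for Poisson, binomial, negative binomial, and compound Poisson Tweedie observations. In continuous time, the Poisson recursion defines a Hawkes process, and the question is whether self-excitation can be reproduced by an exogenous random intensity. We answer this question completely for linear Hawkes processes. A univariate process is a Cox process if and only if its kernel is exponential. A multivariate process is a Cox process if and only if it arises by randomly labeling the events of independent exponential Hawkes processes. For the exponential model, we also show that the branching ratio is only an upper bound on true contagion: every value between zero and this bound generates the same distribution of the data.

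*Keywords:* score-driven models; exact filtering; Hawkes process; Cox process; contagion; identification.

## 1 Introduction

Cox (1981) divided models with time-varying parameters into two classes. In an observation-driven model the parameter is a function of past data, and in a parameter-driven model it follows a latent process of its own. The score-driven models of Creal et al. (2013) and Harvey (2013) belong to the first class, but they are often used as filters for the second. This use is supported by simulations (Koopman et al., 2016) and by asymptotic theory (Nelson and Foster, 1994; Beutner et al., 2023; Livieri and Palmari, 2026).

We start from an exact result. Hansen and Tong (2026, Proposition 1) show that, in a natural exponential family, the score update with inverse-Fisher scaling equals a conjugate posterior mean. Their result concerns one update. They iterate it by discounting the prior precision, and they caution that an intercept or an autoregressive term yields a forecasting rule rather than a posterior mean. This leaves open whether some latent process, unaffected by the data, has the entire recursion as its Bayes filter.

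For counts of events, this is the old problem of contagion. Events may cluster because each one raises the probability of others, or because all of them respond to an unobserved factor. Feller (1943) stressed that the two explanations can produce the same distribution when the factor is a single random variable. Their dynamic versions are the self-exciting process of Hawkes (1971), which is a score-driven model in continuous time, and the doubly stochastic process of Cox (1955). The distinction matters because preventing an event prevents further events in the first model and none in the second. It is central to work on default clustering (Duffie et al., 2009; Azizpour et al., 2018) and on the endogeneity of financial markets (Filimonov and Sornette, 2012).

We make four contributions. First, we construct state equations for the conjugate score-driven filters of the standard count families and the compound Poisson Tweedie families (Theorem 1). Second, and this is the main result, we determine all linear Hawkes processes that are Cox processes, in every dimension and with no smoothness or boundedness condition on the kernels (Theorem 2). Third, we identify the latent intensity of the exponential Hawkes process and its exact filter (Theorem 3). Fourth, we find the identified set for the strength of contagion in that model when a latent factor is allowed (Theorem 4).

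The search for Markov states that preserve conjugacy goes back to Bather (1965), and our Proposition 1 is a version of his convolution condition; see also Vidoni (1999). The familiar solutions are the Kalman filter and the gamma models of Smith and Miller (1986) and Shephard (1994). For counts, the discounted filters of Smith (1979) and Harvey and Fernandes (1989) are usually stated without a state equation, or with a transition law that depends on past observations.

For point processes, Kingman (1964) characterized the renewal processes that are Cox processes. Bartlett (1964) noted that cluster processes with one generation of Poisson offspring are Cox processes, and Clifford and Wei (1993) obtained a Cox representation for the deaths in a birth–death–immigration process. Hawkes (1971) observed that his exponential model shares its *second-order* properties with a doubly stochastic process. To our knowledge, equality in distribution was known only for the constant kernel, which is the Pólya case, and no converse was available. Our construction uses two known objects: the identity between gamma and tempered stable laws found in Pitman and Yor (1997), and Neveu's branching process (Bertoin and Le Gall, 2000).

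Section 2 treats discrete time and Section 3 continuous time. Section 4 concerns identification, Section 5 gives examples, and Section 6 concludes. The appendix contains all proofs.

## 2 State Equations for Conjugate Score-Driven Filters

Let $p(y|\theta)=h(y)\exp\{\theta y-\psi(\theta)\}$ be a scalar natural exponential family with open parameter space $\Theta$ and mean space $\mathcal M$. For $n>0$ and $\tau/n\in\mathcal M$, the conjugate law is

$$
\pi_{\tau,n}(d\theta)=\frac{e^{\tau\theta-n\psi(\theta)}}{Z_n(\tau)}\,d\theta,
\qquad
Z_n(\tau)=\int_\Theta e^{\tau\theta-n\psi(\theta)}d\theta .
$$

Under this law, $\psi'(\theta)$ has mean $\tau/n$ (Diaconis and Ylvisaker, 1979). The scaled score for the mean is the forecast error, so the score-driven recursion is

$$
m_t=a_t+(1-\delta)(y_t-a_t),\qquad a_{t+1}=\omega+\rho m_t. \tag{1}
$$

We call the coefficients *admissible* if $0<\delta<1$, $0<\rho\le1$, and $\omega+\rho\mathcal M\subset\mathcal M$. Put $n=\delta/(1-\delta)$ and $\beta=\rho\delta$.

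A *state equation* for (1) is a Markov kernel $Q$ on $\Theta$ such that

$$
\pi_{\tau,n+1}Q=\pi_{n\omega+\beta\tau,\,n}\qquad\text{for all }\tau\in(n+1)\mathcal M. \tag{2}
$$

The kernel may not depend on $\tau$, which carries the past data. Suppose that $\theta_t$ is a Markov chain with kernel $Q$ and $\theta_1\sim\pi_{na_1,n}$, and that the $y_t$ are independent given the chain, with densities $p(\cdot|\theta_t)$. By induction, the predictive and filtered laws of $\theta_t$ are $\pi_{na_t,n}$ and $\pi_{(n+1)m_t,n+1}$. Both quantities in (1) are then exact conditional means of $\psi'(\theta_t)$ at every date.

**Proposition 1.** *A state equation exists if and only if*

$$
R(\tau)=\frac{Z_{n+1}(\tau)}{Z_n(n\omega+\beta\tau)}
$$

*equals $\int e^{\tau u}G(du)$ on $(n+1)\mathcal M$ for a nonnegative measure $G$. It is then unique up to a null set of initial states.*

The criterion can be decided for the usual families.

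**Theorem 1 (Existence of state equations).** *A state equation exists for all admissible coefficients in the normal, Poisson, binomial, negative binomial, and gamma families, and in every Tweedie family with index $1<p<2$. In the generalized hyperbolic secant family, none exists if $\omega\ne0$ or if $1/\beta$ is not an integer.*

Thus five of the six families with quadratic variance function always admit a state equation. The sixth shows that an exact conjugate update does not imply an exact filter. The normal and gamma cases are included for completeness.

## 3 Score-Driven Intensities in Continuous Time

### 3.1 Hawkes processes and Cox processes

A linear Hawkes process $N=(N_1,\dots,N_d)$ has no simultaneous events and has conditional intensities

$$
\lambda_i(t)=\mu_i+\sum_{j=1}^d\int_{s<t}\varphi_{ij}(t-s)\,N_j(ds). \tag{3}
$$

We assume only that $\mu_i>0$ and that the kernels $\varphi_{ij}$ are nonnegative and locally integrable on $[0,\infty)$. Kernels that agree almost everywhere are identified. The *started* process lives on $[0,\infty)$ and has no earlier events. The *stationary* process lives on $\mathbb R$ and is defined when the matrix $(\int\varphi_{ij})$ has spectral radius below one.

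For $d=1$ and $\varphi(t)=\alpha e^{-\kappa t}$, equation (3) becomes

$$
d\lambda=\{\kappa\mu-(\kappa-\alpha)\lambda\}dt+\alpha(dN-\lambda\,dt).
$$

The last term is the scaled score, so this is the continuous-time form of (1). Other kernels correspond to other distributed lags of the score.

We call $N$ a *Cox process* if there are locally finite random measures $\Lambda_1,\dots,\Lambda_d$ given which the $N_i$ are independent Poisson processes with mean measures $\Lambda_i$. The $\Lambda_i$ may depend on each other in any way, and they need not be Markov or have densities. The definition therefore covers every explanation of clustering by exogenous latent factors.

**Theorem 2 (Hawkes processes that are Cox processes).** *Let $N$ be a started or stationary linear Hawkes process.*

*(a) If $d=1$, then $N$ is a Cox process if and only if $\varphi(t)=\alpha e^{-\kappa t}$ for some $\alpha,\kappa\ge0$.*

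*(b) In general, $N$ is a Cox process if and only if the types can be partitioned into classes $C$, with constants $\alpha_C,\kappa_C\ge0$, such that*

$$
\varphi_{ij}(t)=\frac{\mu_i}{\sum_{l\in C}\mu_l}\,\alpha_Ce^{-\kappa_Ct}\quad\text{for }i,j\in C,
$$

*and $\varphi_{ij}=0$ whenever $i$ and $j$ lie in different classes.*

In (b), the class totals are independent univariate Hawkes processes, and each event receives its type by an independent draw. Any other pattern of mutual excitation is incompatible with a purely exogenous explanation.

The necessity proof uses the fact that a latent intensity could be sampled at an arbitrarily high rate. We compute the limit of this experiment and obtain a gamma random measure. The diffuse part of its shape measure can be read off from one realization, and this prevents it from depending on the occurrence of an earlier event. The whole effect of that event must then pass through one atom, which forces exponential decay.

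### 3.2 The latent intensity

Fix $\mu,\alpha>0$ and $\kappa\ge0$. Let $X$ be the continuous-state branching process with immigration (Kawazu and Watanabe, 1971) whose branching and immigration mechanisms are

$$
\Psi(w)=\kappa(1+w)\log(1+w)-\alpha w,
\qquad
\Phi(w)=\frac{\kappa\mu}{\alpha}\log(1+w). \tag{4}
$$

This is the nonnegative Markov process with generator

$$
\begin{aligned}
\mathcal Af(x)={}&(\alpha-\kappa)xf'(x)
+\kappa x\int_0^\infty\{f(x+z)-f(x)-zf'(x)\}\frac{e^{-z}}{z^2}dz\\
&+\frac{\kappa\mu}{\alpha}\int_0^\infty\{f(x+z)-f(x)\}\frac{e^{-z}}{z}dz .
\end{aligned}
$$

**Theorem 3 (Exact filter).** *Let $X_0$ be gamma with shape $\mu/\alpha$ and scale one. Given $X$, let $N$ be a Poisson process with intensity $\alpha X_t$. Then $N$ is the started Hawkes process with baseline $\mu$ and kernel $\alpha e^{-\kappa t}$. Given the events up to time $t$, the latent intensity $\alpha X_t$ is gamma with shape $\lambda(t)/\alpha$ and scale $\alpha$.*

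The Hawkes intensity is therefore the posterior mean of the latent intensity, and the posterior variance is $\alpha\lambda(t)$. In this model, the jump of $\lambda$ after an event reflects only what the observer has learned. The law of a Cox process determines the law of its random measure, so no other latent intensity has this property.

## 4 Identification of the Branching Ratio

For a stationary univariate process, the branching ratio $\eta=\int\varphi$ is commonly read as the fraction of events that are caused by earlier events. Theorem 3 shows that the true fraction can be zero. We now allow both sources of clustering.

A *structural representation* of $N$ consists of a stationary process $b(t)\ge0$ with finite mean and a kernel $\tilde\varphi\ge0$ with $\int\tilde\varphi<1$. Given the whole path of $b$, the process $N$ must be the Hawkes process with baseline $b(t)$ and kernel $\tilde\varphi$. We call $\int\tilde\varphi$ the *structural branching ratio*.

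**Theorem 4 (Identified set).** *Let $N$ be the stationary Hawkes process with kernel $\alpha e^{-\kappa t}$, where $0<\alpha<\kappa$. The set of structural branching ratios over all structural representations of $N$ is exactly $[0,\alpha/\kappa]$.*

The intermediate models are explicit. Take $0<\tilde\alpha<\alpha$, put $p=1-\tilde\alpha/\alpha$, and let

$$
\tilde\varphi(t)=\tilde\alpha e^{-\kappa t},\qquad b(t)=\tilde\alpha\,(\mu/\alpha+V_t). \tag{5}
$$

Here $V$ is the size of an autonomous Markov population. Each member dies at rate $(\kappa/p)\log(\alpha/\tilde\alpha)-\alpha$ and is replaced by $k\ge2$ members at rate $\kappa p^{k-1}/\{k(k-1)\}$. Groups of $k\ge1$ immigrants arrive at rate $(\kappa\mu/\alpha)p^k/k$.

## 5 Examples

### 5.1 The Poisson–gamma filter

Let $\ell_t=e^{\theta_t}$ be a Poisson mean. The state equation of Theorem 1 is given by

$$
\mathbb E(e^{-un\ell_{t+1}}\mid\ell_t)=(1+u)^{-n\omega}\exp\big[-(n+1)\ell_t\{(1+u)^\beta-1\}\big].
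$$

The next mean is thus the sum of a gamma variable and a tempered stable variable. If $(n+1)\ell_t$ is standard gamma with shape $\tau$, the right side has expectation $(1+u)^{-n\omega-\beta\tau}$, which verifies (2) directly. The case $\omega=0$, $\rho=1$ is the steady-state filter of Harvey and Fernandes (1989). In general, the negative binomial INGARCH(1,1) model with conditional mean $a_t$ and variance $a_t/\delta$ is a Poisson hidden Markov model.

### 5.2 Exponential and power-law kernels

Suppose that the data follow an exponential Hawkes process with $\eta=0.8$. Under the usual reading, removing one event removes $\eta/(1-\eta)=4$ later events on average. By Theorem 4, every effect between zero and four is consistent with the same distribution of the data. By Theorem 2, any test of the hypothesis of no contagion that is valid over all Cox processes has power no greater than its level, at every sample size.

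The conclusion changes for a sum of exponentials with different rates, and for the Omori kernel $c(t+t_0)^{-\gamma}$. These processes are not Cox processes. Cox laws form a weakly closed convex set, so some bounded statistic has a larger mean under such a process than under any Cox process. We do not quantify this separation.

### 5.3 Two types of events

Let $\varphi_{ij}(t)=\alpha_{ij}e^{-\kappa t}$ for $i,j\in\{1,2\}$, with $\alpha_{12}>0$. Theorem 2 gives a Cox representation exactly when $\alpha_{ij}/\mu_i$ is the same for all four pairs. One-way spillovers cannot be generated by latent factors. Neither can a model in which large events trigger more offspring than small ones.

## 6 Conclusion

For the standard count families, the conjugate score-driven recursion is the exact filter of an autonomous Markov state, including its intercept and autoregressive term. Among linear intensity models in continuous time, such a representation exists only for exponential self-excitation, up to random labeling. In that case the data bound the strength of contagion from above and cannot bound it away from zero. We have not treated nonlinear intensities, and for families outside Theorem 1 we have only the criterion in Proposition 1.

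## References

Azizpour, S., Giesecke, K., and Schwenkler, G. (2018). Exploring the sources of default clustering. *J. Financial Economics* 129.

Bartlett, M. S. (1964). The spectral analysis of two-dimensional point processes. *Biometrika* 51.

Bather, J. A. (1965). Invariant conditional distributions. *Ann. Math. Statist.* 36.

Bertoin, J., and Le Gall, J.-F. (2000). The Bolthausen–Sznitman coalescent and the genealogy of continuous-state branching processes. *Probab. Theory Related Fields* 117.

Beutner, E., Lin, Y., and Lucas, A. (2023). Consistency, distributional convergence, and optimality of score-driven filters. Tinbergen Institute Discussion Paper 23-051/III.

Bosch, P., and Simon, T. (2013). On the self-decomposability of the Fréchet distribution. *Indag. Math.* 24.

Clifford, P., and Wei, G. (1993). The equivalence of the Cox process with squared radial Ornstein–Uhlenbeck intensity and the death process in a simple population model. *Ann. Appl. Probab.* 3.

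Cox, D. R. (1955). Some statistical methods connected with series of events. *JRSS B* 17.

Cox, D. R. (1981). Statistical analysis of time series: some recent developments. *Scand. J. Statist.* 8.

Creal, D., Koopman, S. J., and Lucas, A. (2013). Generalized autoregressive score models with applications. *J. Appl. Econometrics* 28.

Diaconis, P., and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Ann. Statist.* 7.

Duffie, D., Eckner, A., Horel, G., and Saita, L. (2009). Frailty correlated default. *J. Finance* 64.

Feller, W. (1943). On a general class of "contagious" distributions. *Ann. Math. Statist.* 14.

Filimonov, V., and Sornette, D. (2012). Quantifying reflexivity in financial markets. *Phys. Rev. E* 85.

Hansen, P. R., and Tong, C. (2026). Tweedie's formula and score-driven updating. arXiv:2605.15902.

Harvey, A. C. (2013). *Dynamic Models for Volatility and Heavy Tails*. Cambridge University Press.

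Harvey, A. C., and Fernandes, C. (1989). Time series models for count or qualitative observations. *J. Bus. Econom. Statist.* 7.

Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58.

Hawkes, A. G., and Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11.

Kallenberg, O. (2017). *Random Measures, Theory and Applications*. Springer.

Kawazu, K., and Watanabe, S. (1971). Branching processes with immigration and related limit theorems. *Theory Probab. Appl.* 16.

Kingman, J. F. C. (1964). On doubly stochastic Poisson processes. *Proc. Cambridge Philos. Soc.* 60.

Koopman, S. J., Lucas, A., and Scharth, M. (2016). Predicting time-varying parameters with parameter-driven and observation-driven models. *Rev. Econ. Statist.* 98.

Li, Z. (2011). *Measure-Valued Branching Markov Processes*. Springer.

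Livieri, G., and Palmari, G. (2026). Proper-score observation-driven filters. arXiv:2608.02828.

Nelson, D. B., and Foster, D. P. (1994). Asymptotic filtering theory for univariate ARCH models. *Econometrica* 62.

Pitman, J., and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25.

Shephard, N. (1994). Local scale models. *J. Econometrics* 60.

Smith, J. Q. (1979). A generalization of the Bayesian steady forecasting model. *JRSS B* 41.

Smith, R. L., and Miller, J. E. (1986). A non-Gaussian state space model and application to prediction of records. *JRSS B* 48.

Vidoni, P. (1999). Exponential family state space models based on a conjugate latent process. *JRSS B* 61.

# Appendix

Appendix A proves the results in discrete time. Appendix B proves Theorems 3 and 4 and the sufficiency part of Theorem 2. Appendix C proves necessity.

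## A Proofs for the state equations

### A.1 Proof of Proposition 1

Suppose that $G$ exists. Draw $\theta'\sim\pi_{n\omega+\beta\tau,n}$ and, independently, $U\sim e^{\tau u}G(du)/R(\tau)$. Then $\theta=\beta\theta'+U$ has moment generating function $Z_{n+1}(\tau+s)/Z_{n+1}(\tau)$, so $\theta\sim\pi_{\tau,n+1}$. The law of $(\theta',U)$ is

$$
Z_{n+1}(\tau)^{-1}e^{\tau\theta}\,e^{n\omega\theta'-n\psi(\theta')}d\theta'\,G(du).
$$

Hence $\theta$ is sufficient for $\tau$. The conditional law of $\theta'$ given $\theta$ is therefore free of $\tau$ and satisfies (2).

Conversely, let $Q$ satisfy (2). Fix $\tau_0$, and draw $\theta\sim\pi_{\tau_0,n+1}$ and $\theta'\sim Q(\theta,\cdot)$. Comparing (2) at $\tau$ and at $\tau_0$ gives

$$
\mathbb E\{e^{(\tau-\tau_0)(\theta-\beta\theta')}\mid\theta'\}=R(\tau)/R(\tau_0).
$$

Taking expectations shows that $R$ has the required form. Uniqueness follows from completeness of the family $\pi_{\tau,n+1}$. ∎

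### A.2 Proof of Theorem 1

It suffices to show that $(\log R)''(\tau)=\int e^{\tau u}H(du)$ with $H\ge0$. Indeed, for a constant $c$ we then have

$$
\frac{R(\tau_0+s)}{R(\tau_0)}=\exp\Big\{cs+\int\frac{e^{su}-1-su}{u^2}e^{\tau_0u}H(du)\Big\},
$$

which is the moment generating function of an infinitely divisible law.

In the normal family with variance $\sigma^2$, we have $(\log R)''=\{1/(n+1)-\beta^2/n\}/\sigma^2$. This is positive because $\beta^2<\delta$.

In the families with $\mathcal M=(0,\infty)$, admissibility gives $\omega\ge0$. We claim that $(\log Z_n)''(\tau)=\int_0^\infty e^{-\tau u}uk_n(u)du$, where $k_n\ge0$ is nonincreasing in $u$ and nondecreasing in $n$. Given the claim,

$$
(\log R)''(\tau)=\int_0^\infty e^{-\tau u}u\,\{k_{n+1}(u)-e^{-n\omega u/\beta}k_n(u/\beta)\}\,du
$$

has a nonnegative integrand. We verify the claim case by case.

* *Poisson.* Here $Z_n(\tau)=n^{-\tau}\Gamma(\tau)$, so $k_n(u)=1/(1-e^{-u})$.
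* *Negative binomial with size $r$.* Here $Z_n(\tau)=B(\tau,nr+1)$, so $k_n(u)=(1-e^{-(nr+1)u})/(1-e^{-u})$. This is the slope of the convex function $x^{nr+1}$ between $e^{-u}$ and $1$, so it decreases in $u$.
* *Gamma with shape $r$.* Here $Z_n(\tau)\propto\tau^{-nr-1}$, so $k_n=nr+1$.
* *Tweedie with $1<p<2$.* Here $\psi(\theta)=c(-\theta)^{-\gamma}$ with $c>0$ and $\gamma=(2-p)/(p-1)$. Integration by parts shows that $\tau Z_1(\tau)$ is the Laplace transform of the Fréchet law with distribution function $\exp(-cx^{-\gamma})$. Every Fréchet law is self-decomposable (Bosch and Simon, 2013), which means that its Lévy density is $k(u)/u$ with $k$ nonincreasing. Since $Z_n(\tau)=n^{1/\gamma}Z_1(n^{1/\gamma}\tau)$, we get $k_n(u)=1+k(un^{-1/\gamma})$.

For the binomial family with $r$ trials, $Z_n(\tau)=B(\tau,nr-\tau)$. Put $\bar\tau=(n+1)r-\tau$ and $\bar\omega=r-\omega-\rho r\ge0$. Then

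$$
R(\tau)\propto\frac{\Gamma(\tau)}{\Gamma(n\omega+\beta\tau)}\cdot\frac{\Gamma(\bar\tau)}{\Gamma(n\bar\omega+\beta\bar\tau)},
$$

and the Poisson calculation applies to each factor.

In the generalized hyperbolic secant family, $\psi(\theta)=-r\log\cos\theta$ and $\mathcal M=\mathbb R$. Cauchy's beta integral gives

$$
1/Z_n(\tau)\propto\Gamma\{1+(nr+\mathrm i\tau)/2\}\,\Gamma\{1+(nr-\mathrm i\tau)/2\}.
$$

The zeros of $Z_n$ are thus $\pm\mathrm i(nr+2k)$ for $k\ge1$. If $G$ exists, then $R$ is entire, so every point $\{-n\omega+\mathrm i(nr+2k)\}/\beta$ is a zero of $Z_{n+1}$. The real parts force $\omega=0$, and the spacing forces $1/\beta$ to be an integer. ∎

## B Construction of the latent intensities

For a bounded function $f$ with compact support, write

$$
(\varphi\star f)(s)=\int_0^\infty\varphi(r)f(s+r)\,dr.
$$

This function is continuous in $s$. For a vector of functions, put $(Kf)_j=\sum_i\varphi_{ij}\star f_i$. Functions on $[0,T]$ are extended by zero. We write $\prod_N z$ for the product of $z_i(t)$ over all events in $[0,T]$, where $t$ is the time of the event and $i$ its type.

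**Lemma B.1.** *Let $N$ be a started Hawkes process whose deterministic baselines $b_i(t)$ are bounded and bounded away from zero on $[0,T]$. For bounded functions $v_i\le1$ on $[0,T]$,*

$$
\mathbb E\prod\nolimits_N(1-v)e^{Kv}=\exp\Big(-\sum_i\int b_iv_i\Big).
$$

*Proof.* The process with intensities $(1-v_i)\lambda_i$ is dominated by a linear Hawkes process and does not explode. Its likelihood ratio with respect to $N$ is $\prod_N(1-v)\cdot\exp(\sum_i\int v_i\lambda_i)$, which therefore has mean one. By (3), $\sum_i\int v_i\lambda_i=\sum_i\int b_iv_i+\sum_j\int(Kv)_j\,dN_j$. ∎

This is a form of the generating functional of Hawkes and Oakes (1974).

Both constructions rest on one change of variables. Let $0\le\tilde\alpha<\alpha$, and let $u:[0,T]\to[0,1]$ be continuous. Suppose that $w\ge0$ solves

$$
-w'=u\{\alpha-\tilde\alpha(1+w)\}-\Psi(w). \tag{B.1}
$$

Put $D=\log(1+w)$ and $v=1-(1-u)e^{-D}\le1$. Dividing (B.1) by $1+w$ gives $-D'=\alpha v-\tilde\alpha u-\kappa D$. With $\varphi(t)=\alpha e^{-\kappa t}$ and $\tilde\varphi(t)=\tilde\alpha e^{-\kappa t}$, it follows that

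$$
D(t)=(\varphi\star v)(t)-(\tilde\varphi\star u)(t)+e^{-\kappa(T-t)}D(T), \tag{B.2}
$$

$$
D(0)+\kappa\int_0^TD=D(T)+\alpha\int_0^Tv-\tilde\alpha\int_0^Tu. \tag{B.3}
$$

### B.1 Proof of Theorem 3

We use the standard Laplace formula for branching processes with immigration (Li, 2011). If $-w'=\alpha u-\Psi(w)$ and $w(T)\ge0$, then

$$
\mathbb E\Big[\exp\Big\{-\alpha\int_0^TuX\,dt-w(T)X_T\Big\}\Bigm|X_0\Big]=\exp\Big\{-w(0)X_0-\int_0^T\Phi(w)\,dt\Big\}.
$$

The equation for $w$ is (B.1) with $\tilde\alpha=0$. Average over the gamma law of $X_0$ and use (B.3). For the Cox process, this gives

$$
\mathbb E\Big[e^{-w(T)X_T}\prod\nolimits_N(1-u)\Big]=\exp\Big\{-\frac\mu\alpha D(T)-\mu\int v\Big\}. \tag{B.4}
$$

For the Hawkes process, (B.2) gives

$$
\{1+w(T)\}^{-\lambda(T)/\alpha}\prod\nolimits_N(1-u)=e^{-\mu D(T)/\alpha}\prod\nolimits_N(1-v)e^{\varphi\star v}.
$$

By Lemma B.1, the expectation of this variable also equals the right side of (B.4). Taking $w(T)=0$ shows that the two processes have the same law. For general $w(T)$, the equality for all $u$ identifies the conditional Laplace transform of $X_T$ as $\{1+w(T)\}^{-\lambda(T)/\alpha}$. ∎

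### B.2 Proof of Theorem 2: sufficiency

Apply Theorem 3 independently to each class, using a constant intensity when $\alpha_C=0$. Give each event in class $C$ the type $i$ with probability $\mu_i/\sum_{l\in C}\mu_l$. The result is a Cox process, and its conditional intensities are (3).

The stationary process is the limit in distribution of processes started at time $-S$ as $S\to\infty$. A limit in distribution of Cox processes is a Cox process (Kallenberg, 2017). ∎

### B.3 Proof of Theorem 4

The value $\alpha/\kappa$ is attained by a constant baseline. The value zero is attained by the stationary version of $X$, which exists because $\Psi'(0)=\kappa-\alpha>0$ and $\Phi'(0)<\infty$.

For $0<\tilde\alpha<\alpha$, put $y=\alpha/\tilde\alpha-1$, so that $p=y/(1+y)$. The function $A(q)=\Psi\{y(1-q)\}/y$ satisfies

$$
A(1)=0,\qquad A(0)=\frac\kappa p\log\frac{\alpha}{\tilde\alpha}-\alpha>0,\qquad A''(q)=\frac{\kappa p}{1-pq}.
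$$

It is therefore the branching generator of the population $V$ in (5). The immigration rates satisfy $(\kappa\mu/\alpha)\sum_k(1-q^k)p^k/k=\Phi\{y(1-q)\}$.

Start $V$ from the negative binomial law with generating function $\{1+y(1-q)\}^{-\mu/\alpha}$. Let $q(t)$ be the expectation of $\exp(-\tilde\alpha\int_t^TuV)$ for the family of one individual alive at time $t$, without immigration. The backward equation is $-q'=A(q)-\tilde\alpha uq$ with $q(T)=1$. Thus $w=y(1-q)$ solves (B.1) with $w(T)=0$. Including the initial population and the immigrants, we obtain

$$
\mathbb E\exp\Big(-\tilde\alpha\int uV\Big)=\exp\Big[-\frac\mu\alpha\Big\{D(0)+\kappa\int D\Big\}\Big].
$$

By (B.3) and (5), this is equivalent to $\mathbb E\exp(-\int bu)=\exp(-\mu\int v)$.

Now take any continuous $z:[0,T]\to[0,1]$. Choose $u$ with $1-u=ze^{-\tilde\varphi\star u}$. This is an ordinary differential equation for $\tilde\varphi\star u$, and its solution has $0\le u\le1$. By (B.2),

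$$
z=(1-u)e^{\tilde\varphi\star u}=(1-v)e^{\varphi\star v}.
$$

Lemma B.1, applied given $b$, shows that model (5) has $\mathbb E\prod_Nz=\exp(-\mu\int v)$. The same lemma gives this value for the Hawkes process with baseline $\mu$ and kernel $\varphi$. The started processes therefore have the same law. The population and the event clusters are subcritical, so moving the starting time to $-\infty$ gives the equality for the stationary versions.

For the upper bound, consider any structural representation with ratio $\tilde\eta$, and let $\bar\lambda$ be the mean rate of $N$. Given $b$, the process is a Poisson cluster process, so $\operatorname{var}(N[0,T]\mid b)$ is linear in $b$. Its expectation is thus the variance for the stationary Hawkes process with baseline $\mathbb Eb$ and kernel $\tilde\varphi$, which also has mean rate $\bar\lambda$.

A stationary Hawkes process with ratio $\eta$ satisfies $T^{-1}\operatorname{var}N[0,T]\to\bar\lambda/(1-\eta)^2$ (Hawkes, 1971). The variance decomposition therefore gives $(1-\alpha/\kappa)^{-2}\ge(1-\tilde\eta)^{-2}$, that is, $\tilde\eta\le\alpha/\kappa$. ∎

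## C Proof of Theorem 2: necessity

### C.1 Reduction to the started process

Suppose that the stationary process is Cox. Conditional on having no events in $[-S,0)$, its restriction to $[0,\infty)$ is still Cox, since the conditioning only reweights the law of $\Lambda$.

In the Poisson cluster representation, the conditioning deletes the clusters that meet $[-S,0)$. The clusters born after time zero are unaffected and form the started process. The expected number of events in $[0,T]$ from clusters born before $-S$ tends to zero as $S\to\infty$. The started process is thus a limit of Cox processes and is itself Cox. From now on, $N$ is a started process that is Cox.

### C.2 An auxiliary random measure

**Lemma C.1.** *On every compact interval there are finite random measures $\Xi_1,\dots,\Xi_d$ such that*

$$
\mathbb E\exp\Big\{-\sum_i\int f_ie^{(Kf)_i}d\Xi_i\Big\}=\exp\Big(-\sum_i\mu_i\int f_i\Big) \tag{C.1}
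$$

*for all bounded $f_i\ge0$ that vanish outside the interval. Their joint moment measures are absolutely continuous. At times $t_1<\dots<t_k$ and types $i_1,\dots,i_k$, the density is*

$$
\prod_{l=1}^k\Big\{\mu_{i_l}+\sum_{m<l}\varphi_{i_li_m}(t_l-t_m)\Big\}. \tag{C.2}
$$

*Proof.* By translation, take the interval $[0,T]$. Reweight the law of $\Lambda$ in proportion to $\exp(-\sum_i\Lambda_i[0,T])$. The normalizing constant is the probability of no events, $\exp(-T\sum_i\mu_i)$. Put $\Xi_i=e^{(K\mathbf 1)_i}\Lambda_i$, where every component of $\mathbf 1$ is the indicator of $[0,T]$. Under the new law, the total mass of $\Xi$ has a finite exponential moment.

A Cox process satisfies $\mathbb E\prod_Nz=\mathbb E\exp\{\sum_i\int(z_i-1)d\Lambda_i\}$ for bounded $z\ge0$. Fix $f\ge0$ and apply Lemma B.1 with $v=\mathbf 1+\zeta f$ and $\zeta\le0$. This gives (C.1) with $\zeta f$ in place of $f$.

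Near every point of $[0,\infty)$ in the complex $\zeta$-plane, the real part of $\zeta f_ie^{\zeta(Kf)_i}$ exceeds any prescribed negative constant. By the exponential moment, the left side of the identity is analytic on a neighborhood of $[0,\infty)$. The identity therefore extends to $\zeta=1$.

The Janossy measures of a Cox process are the moment measures of $\Lambda$ weighted by $\exp(-\sum_i\Lambda_i[0,T])$. Those of the Hawkes process have density (C.2) multiplied by $\exp\{-T\sum_i\mu_i-\sum_l(K\mathbf 1)_{i_l}(t_l)\}$. Equating the two proves the second assertion. ∎

In particular,

$$
\operatorname{cov}\{\Xi_i(dt),\Xi_j(ds)\}=\mu_j\varphi_{ij}(t-s)\,ds\,dt,\qquad s<t. \tag{C.3}
$$

Thus $\varphi_{ii}(|t-s|)$ is a positive semidefinite integral kernel.

### C.3 The gamma limit

For a locally finite measure $\nu$ on $[0,\infty)$, write $(\varphi*\nu)(t)=\int_{[0,t]}\varphi(t-r)\nu(dr)$. Identities between such functions are meant almost everywhere on $(0,\infty)$. By Fubini's theorem, $\int(\varphi\star f)d\nu=\int f\,(\varphi*\nu)$.

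**Lemma C.2.** *Fix types $i$ and $j$, possibly equal, and suppose that $\varphi=\varphi_{ii}$ is not zero. There is a locally finite measure $\nu\ge0$ on $[0,\infty)$ with $\varphi*\nu=\mu_i$. For almost every $\sigma\in(0,1)$, there is a locally finite measure $\nu_\sigma\ge0$ such that*

$$
\varphi*\nu_\sigma=\mu_i+\varphi_{ij}(\sigma+\cdot)
$$

*and $\nu_\sigma-\nu$ is purely atomic.*

*Proof. Step 1: rescaling.* Apply Lemma C.1 on $[-1,L]$, and let $f_L=L1_{[0,L]}$. Define

$$
Y_L=e^{\varphi_{ij}\star f_L}\,\Xi_j\ \text{ on }[-1,0),
\qquad
M_L=Le^{\varphi\star f_L}\,\Xi_i\ \text{ on }[0,L].
$$

Let $\mathbb E_L$ denote expectation after reweighting in proportion to $e^{-M_L[0,L]}$. Take a continuous $h\ge0$ on $[-1,0]$, and a bounded $f$ of either sign with compact support in $[0,\infty)$. For large $L$ we have $f_L+f\ge0$.

Use (C.1) with $h$ on type $j$ before time zero and $f_L+f$ on type $i$ afterwards. Dividing by the same identity for $h=f=0$ gives

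$$
\mathbb E_L\exp\Big[-\int he^{\varphi_{jj}\star h+\varphi_{ij}\star f}dY_L-\int\{(1+f/L)e^{\varphi\star f}-1\}dM_L\Big]
=\exp\Big(-\mu_j\int h-\mu_i\int f\Big). \tag{C.4}
$$

*Step 2: passage to the limit.* Since $\varphi\ne0$, for each $S$ there is a step function $g_S\ge0$ with $\varphi\star g_S\ge1$ on $[0,S]$. Taking $h=0$ and $f=-g_S$ in (C.4) shows that $\mathbb E_L\exp(M_L[0,S]/2)$ is bounded for large $L$. Taking $f=0$ and $h=\varepsilon$ gives $\mathbb E_L\exp(-\varepsilon Y_L[-1,0])\ge e^{-\mu_j\varepsilon}$.

The pair $(Y_L,M_L)$ is therefore tight, for the weak topology on $[-1,0]$ and the vague topology on $[0,\infty)$. Let $(Y,M)$ be a subsequential limit in distribution, and put

$$
W_f=\exp\Big\{-\int(e^{\varphi\star f}-1)\,dM\Big\}.
$$

Call $f$ *small* if $|\varphi\star f|\le1/8$ on $[0,\infty)$. If $f$ is small and supported in $[0,S]$, the exponent in (C.4) is at most $M_L[0,S]/4$ for large $L$. The integrands are then bounded in $L^2$, and the term containing $f/L$ tends to zero in probability. Hence

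$$
\mathbb E\Big[W_f\exp\Big(-\int he^{\varphi_{jj}\star h+\varphi_{ij}\star f}dY\Big)\Big]=\exp\Big(-\mu_j\int h-\mu_i\int f\Big).
$$

Replace $h$ by $\varepsilon he^{-\varphi_{ij}\star f}$ and differentiate at $\varepsilon=0+$. Fatou's lemma shows that the derivative is integrable, and dominated convergence then gives

$$
\mathbb E\Big[W_f\int h\,dY\Big]=\mu_j\int_0^1h(-\sigma)\exp\Big[-\int\{\mu_i+\varphi_{ij}(\sigma+t)\}f(t)\,dt\Big]d\sigma .
$$

With $f=0$, this shows that $Y$ has mean measure $\mu_j\,ds$. We can thus disintegrate $\mathbb E[Y(ds)1\{M\in\cdot\}]$ as $\mu_j\,ds\,\mathbb P_{-s}(\cdot)$.

For almost every $\sigma\in(0,1)$, and for all small step functions $f$ with rational values and breakpoints,

$$
\mathbb EW_f=\exp\Big(-\mu_i\int f\Big),
\qquad
\mathbb E_\sigma W_f=\exp\Big[-\int\{\mu_i+\varphi_{ij}(\sigma+\cdot)\}f\Big]. \tag{C.5}
$$

By construction, the mixture $\int_0^1\mathbb P_\sigma\,d\sigma$ is absolutely continuous with respect to the law of $M$.

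*Step 3: identification of the limit laws.* Apply (C.5) to a small negative multiple of a rational $g_S$. Under each of the laws, $M[0,S]$ then has a finite exponential moment. Let $\nu$ and $\nu_\sigma$ be the mean measures of $M$ under $\mathbb P$ and $\mathbb P_\sigma$. Differentiating (C.5) at zero along rational multiples of $f$ yields the two convolution identities of the lemma. Consequently,

$$
\mathbb E\exp\Big\{-\int(e^g-1)\,dM\Big\}=\exp\Big(-\int g\,d\nu\Big) \tag{C.6}
$$

for $g=\varphi\star f$ with $f$ as in (C.5). The same holds under $\mathbb P_\sigma$ with $\nu_\sigma$.

For rational $S$, the functions $\varphi\star f$, with $f$ a rational step function supported in $[0,S]$, are uniformly dense in $C_0[0,S)$. To see this, let a finite signed measure $m$ on $[0,S)$ annihilate them. Then $\varphi*m=0$ on $[0,S]$. Convolution with $\nu$ gives $\mu_i\,m[0,t]=0$ for almost every $t<S$, so $m=0$. The Hahn–Banach theorem gives the density.

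By the exponential moment, (C.6) extends to all $g\in C_0[0,S)$ of sufficiently small norm. Hence $\mathbb Ee^{-\int u\,dM}=\exp\{-\int\log(1+u)d\nu\}$ for all sufficiently small $u\in C_0[0,S)$. This determines the law: $M$ is a gamma random measure with shape measure $\nu$. Under $\mathbb P_\sigma$, it is a gamma random measure with shape measure $\nu_\sigma$.

*Step 4: recovery of the diffuse part.* Write $\nu^c$ for the nonatomic part of $\nu$. A gamma random measure consists of independent gamma masses with shapes $\nu\{x\}$ at the atoms of $\nu$, and of a Poisson family of atoms with intensity $\nu^c(dt)z^{-1}e^{-z}dz$.

For a bounded interval $J$, let $n_\varepsilon(J)$ count the atoms of $M$ in $J$ with mass above $\varepsilon$. The expected contribution of the fixed atoms is at most

$$
\sum_{x\in J}\min\{1,\,2\nu\{x\}\log(1+1/\varepsilon)\}=o\{\log(1/\varepsilon)\}.
$$

The remaining count is Poisson with mean $\nu^c(J)\log(1/\varepsilon)+O(1)$. Thus $n_\varepsilon(J)/\log(1/\varepsilon)\to\nu^c(J)$ in probability.

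By absolute continuity, the same limit holds under $\int_0^1\mathbb P_\sigma\,d\sigma$. Under $\mathbb P_\sigma$, however, the limit is $\nu_\sigma^c(J)$. So $\nu_\sigma^c(J)=\nu^c(J)$ for almost every $\sigma$ and all intervals $J$ with rational endpoints. ∎

### C.4 The diagonal kernels

Take $j=i$ in Lemma C.2, and put $m_\sigma=\nu_\sigma-\nu$. This measure is purely atomic and satisfies

$$
\varphi*m_\sigma=\varphi(\sigma+\cdot). \tag{C.7}
$$

We show that $m_\sigma$ has no atom in $(0,\infty)$.

*Suppose that $\nu$ has an atom.* Then $\varphi*\nu=\mu_i$ implies that $\varphi$ is bounded. By the Riesz–Bochner theorem, a bounded function that is positive semidefinite in the integral sense equals the Fourier transform of a finite positive measure almost everywhere. By (C.3), we may therefore take $\varphi$ continuous with $\varphi(0)>0$.

The function $\varphi*m_\sigma$ is then right-continuous with left limits, and its jump at $x>0$ is $\varphi(0)m_\sigma\{x\}$. The right side of (C.7) is continuous, so these jumps vanish.

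*Suppose that $\nu$ has no atom.* Then $m_\sigma\ge0$, because $\nu_\sigma\ge0$. Convolve (C.7) with $\nu$, and subtract the result from $(\varphi*\nu)(t+\sigma)=\mu_i$. For almost every $t>0$, this gives

$$
A_\sigma(t):=\int_{(t,t+\sigma]}\varphi(t+\sigma-r)\,\nu(dr)=\mu_i\,(1-m_\sigma[0,t]). \tag{C.8}
$$

So $A_\sigma$ is almost everywhere equal to a nonincreasing function.

The identity $\varphi*\nu=\mu_i$ also implies $\int_0^\sigma\varphi>0$ for every $\sigma>0$. The function $A_\sigma/\int_0^\sigma\varphi$ is the convolution of $\nu$ with a probability density on $[-\sigma,0]$. As $\sigma\to0$, it converges to $\nu$ in the sense of distributions on $(0,\infty)$. Hence $\nu$ has a nonincreasing density $k$ on $(0,\infty)$.

It follows that $A_\sigma(t)=\int_0^\sigma\varphi(r)k(t+\sigma-r)dr$, which is continuous for $t>0$ by dominated convergence. By (C.8), $m_\sigma$ has no atom in $(0,\infty)$.

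In both cases $m_\sigma=\gamma_\sigma\delta_0$, so

$$
\varphi(\sigma+t)=\gamma_\sigma\varphi(t)\qquad\text{for almost all }(\sigma,t)\in(0,1)\times(0,\infty).
$$

Integration over $t\in(0,1)$ shows that $\gamma$ has a continuous version with $\gamma_0=1$. Fubini's theorem then gives a version of $\varphi$ that is continuous on $(0,\infty)$, and for these versions the relation holds everywhere. Thus $\gamma_{\sigma+\sigma'}=\gamma_\sigma\gamma_{\sigma'}$ for $\sigma+\sigma'\le1$, and $\varphi(t)=\alpha e^{-\kappa t}$. Positive semidefiniteness gives $\kappa\ge0$.

This proves part (a). It also shows that, for general $d$, every diagonal kernel has the form $\varphi_{ii}(t)=\alpha_ie^{-\kappa_it}$ with $\alpha_i,\kappa_i\ge0$.

### C.5 The off-diagonal kernels

The covariance density of each $\Xi_i$ is now continuous. Hence $\varepsilon^{-1}\Xi_i[t,t+\varepsilon]$ converges in $L^2$ to a mean-square continuous process $\xi_i(t)$, which is the density of $\Xi_i$. By (C.3), every $\varphi_{ij}$ has a continuous version on $[0,\infty)$, and

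$$
\operatorname{cov}\{\xi_i(t),\xi_j(s)\}=\mu_j\varphi_{ij}(t-s),\qquad s\le t. \tag{C.9}
$$

If $\alpha_i=0$, then $\xi_i$ is constant, and row $i$ and column $i$ of the kernel matrix vanish. If $\alpha_i>0$, Lemma C.2 gives $\varphi_{ii}*m_\sigma=\varphi_{ij}(\sigma+\cdot)$ with $m_\sigma$ purely atomic. The right side is continuous, so $m_\sigma$ is concentrated at zero, as in the first case of Section C.4. Letting $\sigma\to0$, we obtain

$$
\varphi_{ij}(t)=\varphi_{ij}(0)e^{-\kappa_it}\qquad\text{for all }i,j. \tag{C.10}
$$

Suppose that $\varphi_{ij}(0)>0$ with $i\ne j$. Equation (C.9) at $s=t$ gives $\mu_j\varphi_{ij}(0)=\mu_i\varphi_{ji}(0)$.

The fourth-moment densities in (C.2) are bounded, so the processes $\xi_l$ are limits in $L^3$ and are continuous in $L^3$. We can thus compute $\mathbb E\{\xi_l(s)\xi_i(t)\xi_j(t)\}$ for $s<t$ from (C.2), letting the last two times approach $t$ in either order. Equality of the two results gives

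$$
\{\mu_j+\varphi_{jl}(t-s)\}\varphi_{ij}(0)=\{\mu_i+\varphi_{il}(t-s)\}\varphi_{ji}(0).
$$

Therefore $\varphi_{il}/\mu_i=\varphi_{jl}/\mu_j$ for every $l$. By (C.9), the variable $\xi_i(t)/\mu_i-\xi_j(t)/\mu_j$ is uncorrelated with every $\xi_l(t)$. It thus has variance zero as well as mean zero, and it vanishes.

Place $i$ and $j$ in the same class when $\xi_i/\mu_i=\xi_j/\mu_j$. For types in different classes, the preceding argument gives $\varphi_{ij}(0)=0$, and (C.10) gives $\varphi_{ij}=0$. Within a class, (C.9) shows that $\varphi_{ij}(t)/\mu_i$ is the autocovariance of the common normalized process. It is the same exponential function for all pairs in the class, which is the form stated in part (b). ∎
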